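# Minimax Error of Sampling Algorithms for Path Integral Control from Noisy Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path integral algorithms approximate an optimal control by the mean of a Gibbs measure. For a single-stage quadratic problem, Joshi, Taghvaei and Mehta found that an interacting particle system avoids the curse of dimensionality of model predictive path integral (MPPI) control. We ask how far this can be extended by any adaptive algorithm that observes the cost and its gradient only at the ends of noisy rollouts. The system is a $d$-dimensional integrator with $n$ feedback stages on a unit horizon. The terminal cost is convex, with Hessian between $(1-\delta)I$ and $I$ for a fixed $\delta>0$, and gradient of norm at most $\sqrt d$ at the initial state. For $n=1$, estimating the Gibbs mean has a sharp threshold at $(2/\sqrt e)^{d/2+o(d)}$ rollouts, and annealed MPPI attains it. For general $n$, polynomially many rollouts give mean square error of order $\min\{d/n^3,d^2/n^6\}$. Improving on this takes a number of rollouts exponential in $d/n^2$. The lower bounds match both expressions with $n$ replaced by a quantity of order $n\log(2n)$.

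## I. Introduction

Let $\gamma=\mathcal N(0,I_d)$ and let $c$ be a convex cost on $\mathbb R^d$. The functional $\mathsf D(\mu\mid\gamma)+\mu(c)$ is minimized by the Gibbs measure $\rho_c$. This measure and its mean are

$$
\rho_c(dx):=\frac{e^{-c(x)}\gamma(dx)}{\gamma(e^{-c})},\qquad u^{\rm opt}(c):=\int x\,\rho_c(dx).\tag{1}
$$

In path integral control, $u^{\rm opt}(c)$ is the control to be applied [2]. MPPI approximates it by weighting simulated trajectories, called *rollouts* [3].

Joshi, Taghvaei and Mehta [1] compared MPPI with an interacting particle system (IPS) for the cost $c(x)=\frac12|x_0+x|^2$. With $N$ samples, their formula for the mean square error (m.s.e.) of MPPI contains the factor $(4/3)^{d/2}/N$. Their bound for the IPS is $2d/N+\frac54|x_0|^2$. They named multistage problems and nonlinear costs as the next cases to study.

They also observed that no admissible control gives the state the law $\rho_c$, because the control cannot cancel the noise that follows it. We show that this observation limits every algorithm based on rollouts. The Gibbs measure can concentrate on a set that rollouts almost never visit, and the cost can be changed on that set without being detected.

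### A. Aims and original contributions

We consider the integrator with $n$ feedback stages, and costs satisfying $(1-\delta)I\preceq\nabla^2c\preceq I$ and $|\nabla c(0)|\le\sqrt d$. An algorithm may use any feedback and any computation, but it sees $c$ and $\nabla c$ only at terminal states. Errors are worst-case over the class of costs. For fixed $\delta\in(0,1]$, the contributions are as follows.

1. **A lower bound for all such algorithms.** Put $\bar n=n\log(160n/\delta)$. The m.s.e. stays above a constant times $\min\{d/\bar n^3,d^2/\bar n^6\}$ until $N$ is exponential in $d/\bar n^2$ (Prop. 2).
2. **Algorithms that match it up to the logarithm.** Polynomially many rollouts give m.s.e. $O(\min\{d/n^3,d^2/n^6\})$. Any m.s.e. $\varepsilon$ is reached with $e^{16d/n^2}\mathrm{poly}(d,n,1/\varepsilon)$ rollouts (Prop. 3).
3. **The exact exponent for a single stage.** At $N=(2/\sqrt e)^{d/2+o(d)}$, the best m.s.e. drops from order $d$ to exponentially small. MPPI with annealing achieves this threshold (Prop. 4).

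In the single-stage model of [1], an arbitrarily small fixed uncertainty in the Hessian therefore brings back the curse of dimensionality for every algorithm. These results concern the Gibbs mean (1). Rmk. 2 explains how it differs from the best deterministic control.

### B. Related literature

The comparison in [1] has been carried to the multistage linear quadratic setting in [4]. Finite-sample guarantees for MPPI appear in [5], [6], and an exponential lower bound for MPPI on unstable systems appears in [7]. Feedback is a standard way of improving the sampler [8]. The sample size needed by importance sampling is determined in [9], whose truncation argument we use. These results concern particular estimators. We know of no earlier lower bound on (1) that covers all estimators and all feedback laws.

The closest work in technique is on the Metropolis-adjusted Langevin algorithm (MALA). Chewi et al. [10] added a rapidly oscillating cosine to a quadratic potential, and showed that MALA needs a step size of about $d^{-1/2}$; see also [11]. We borrow that potential. What we add is that its typical set is missed by *every* Gaussian of the given variance, together with a perturbation hidden on that set. The step size $d^{-1/3}$ is familiar from the scaling limit of MALA [12]. Here both exponents arise as minimax thresholds.

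Our upper bounds use Langevin sampling with inexact gradients [13], and the local Gaussian subproblem of the proximal sampler, which is known to be tractable at variance about $d^{-1/2}$ [14]. The error of order $\min\{d/n^3,d^2/n^6\}$ comes from a new comparison, Prop. 1, which holds at larger variances too.

The hardness comes from noise in the *location* of an evaluation. With exact locations and a known minimizer, $d^{o(1)}$ queries suffice to sample such measures to constant accuracy [15]. With unbiased noise of bounded variance in the *answers*, the complexity is still polynomial [13], [16].

### C. Outline

Sec. II defines the model and compares the Gibbs and deterministic values of one stage. Sec. III gives the algorithms and the main results. Sec. IV illustrates the scaling laws. Proofs are in the appendices.

**Notation:** $\mathsf D$ is relative entropy, $W_2$ is the quadratic Wasserstein distance, and $\mu(g)=\int g\,d\mu$. The vector $V$ is standard Gaussian, $\Pi_r$ is projection onto the centered ball of radius $r$, and $\mathrm{sd}$ is standard deviation. Matrix norms are operator norms. $C$ is an absolute constant that may change between occurrences. Finally, $\varphi(s):=\min\{s,s^2\}$.

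## II. Relation of the Gibbs measure to control and rollouts

### A. The control to be approximated

Consider the stochastic optimal control problem

$$
\min_U\ \mathbb E\Big[c(\bar X_1)+\frac12\int_0^1|U_t|^2dt\Big],\qquad d\bar X_t=U_t\,dt+dW_t,\quad \bar X_0=0,\tag{2}
$$

where $W$ is a Brownian motion and $U$ is adapted. Its value is $-\log\gamma(e^{-c})$, and its optimal control at time zero is $u^{\rm opt}(c)$ [2]. A nonzero initial state is absorbed by translating $c$.

For $\delta\in(0,1]$, define

$$
\mathcal C_\delta:=\{c\in C^2(\mathbb R^d):\ (1-\delta)I\preceq\nabla^2c\preceq I,\ \ |\nabla c(0)|\le\sqrt d\}.
$$

Each class contains the cost of [1] whenever $|x_0|\le\sqrt d$. For that cost, $u^{\rm opt}=-x_0/2$.

### B. Rollouts and the minimax error

Let $n\ge1$ and $\tau:=1/n$. A *rollout* runs (2) with the control held constant over intervals of length $\tau$:

$$
X_{k+1}=X_k+\tau U_k+\sqrt\tau\,V_{k+1},\qquad X_0=0,\quad 0\le k<n.\tag{3}
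$$

The $V_k$ are fresh independent standard Gaussian vectors. The case $n=1$ gives the dynamics of [1].

An *algorithm* observes all states and, after each rollout, $c(X_n)$ and $\nabla c(X_n)$. Each $U_k$ may be any measurable function of a random seed and of everything observed so far, including earlier rollouts. After at most $N$ rollouts, the algorithm returns $\hat u$. Define

$$
\mathrm{m.s.e.}^*(N):=\inf_{\text{algorithms}}\ \sup_{c\in\mathcal C_\delta}\ \mathbb E|\hat u-u^{\rm opt}(c)|^2 .
$$

Returning zero gives error at most $3d$ (App. I).

**Remark 1.** The model includes MPPI with any temperature, nominal control, feedback or number of iterations. It includes ensemble Kalman updates computed from rollouts with the observation function $\sqrt{2c}$ proposed in [4]. (Our hard costs become positive after adding a constant.) It excludes evaluating $c$ at an exactly chosen point, and it excludes reducing the noise in (3).

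### C. Gibbs value and deterministic value of one stage

Put $f(x):=\frac12|x|^2+c(x)$, so that $\rho_c\propto e^{-f}$ and $I\preceq\nabla^2f\preceq2I$. Define

$$
\Phi(y):=-\log\mathbb E\,e^{-f(y+\sqrt\tau V)},\qquad
\Psi(y):=\min_z\Big\{\mathbb E f(z+\sqrt\tau V)+\frac{|z-y|^2}{2\tau}\Big\}.
$$

These are the values of one stage started at $y$ with terminal cost $f$. In $\Phi$ the optimization is over all measures, and in $\Psi$ it is over deterministic controls. Let $z(y)$ be the minimizer in $\Psi$, and put

$$
R_z(v):=f(z+\sqrt\tau v)-\frac{(y-z)^\top v}{\sqrt\tau},\qquad S(y):=\tfrac12\operatorname{Var}R_{z(y)}(V).
$$

A Gaussian change of measure gives, for every $z$,

$$
e^{-\Phi(y)}=e^{-|y-z|^2/(2\tau)}\,\mathbb E e^{-R_z(V)},\qquad
\nabla\Phi(y)=\frac{\mathbb E[\nabla f(z+\sqrt\tau V)e^{-R_z(V)}]}{\mathbb E e^{-R_z(V)}}.\tag{4}
$$

**Proposition 1.** Let $c\in\mathcal C_1$, $A:=d/n^3$ and $\Delta:=\Psi-\Phi$. The Hessians of $\Phi$ and $\Psi$ lie between $\frac12I$ and $2I$, and their gradients at $0$ have norm at most $7\sqrt d$. At every point,

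$$
|\nabla\Delta|\le4\sqrt A,\qquad |\Delta-S|\le4A,\qquad 0\le S\le2d\tau^2.\tag{5}
$$

If $Z$ has density proportional to $e^{-\Psi}$, then

$$
|u^{\rm opt}-\mathbb EZ|\le8\sqrt A,\qquad
|u^{\rm opt}-\mathbb EZ-\operatorname{Cov}(Z,\Delta(Z))|\le46A.\tag{6}
$$

*Proof:* See App. II.

**Remark 2.** For $n=1$, the best deterministic control minimizes $\mathbb Ec(u+V)+\frac12|u|^2$. It equals $u^{\rm opt}(c)$ for the quadratic cost [1, Prop. 2]. For any $c\in\mathcal C_1$, stochastic gradient descent approximates it with polynomially many rollouts, so our lower bounds do not apply to it. They apply to the Gibbs mean, which is the large-sample limit of MPPI and the optimal control of (2). Passing to the Gibbs formulation can thus make the single-stage task exponentially harder.

## III. Sampling algorithms and their limits

### A. Annealed MPPI

This algorithm is for $n=1$ and uses only values of $c$. Set $J=\lceil3\sqrt d\rceil$ and $z_0=0$. For $j=1,\dots,J$:

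1. Run $M$ rollouts $X^i=z_{j-1}+V^i$.
2. Compute the weights $w^i=\exp\big(-\frac jJc(X^i)-z_{j-1}^\top V^i\big)$.
3. Set $z_j=\Pi_{\sqrt{3d}}\big(\sum_iw^iX^i/\sum_iw^i\big)$.

The output is $z_J$.

### B. Langevin particle algorithm

The feedback $U_{n-1}=(z-X_{n-1})/\tau$ gives $X_n=z+\sqrt\tau V_n$ for any desired $z$. Rollouts can therefore estimate $z(y)$, the gradient $\nabla\Psi(y)=(y-z(y))/\tau$, the quantity $S(y)$, and the ratio in (4). App. IV specifies these estimates, which we denote by hats.

Choose $F\in\{\Psi,\Phi\}$ and proceed as follows.

1. Run $M$ independent copies of the recursion
$$
Y_{k+1}=\Pi_r\big(Y_k-h\,\widehat{\nabla F}(Y_k)+\sqrt{2h}\,G_k\big),\qquad Y_0=0,\tag{7}
$$
where the $G_k$ are independent standard Gaussian vectors.
2. Call the final particles $Y^1,\dots,Y^M$, and let $\bar Y$ be their average.
3. Return either $\bar Y$ or the corrected average
$$
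\bar Y+\frac1M\sum_{i=1}^M(Y^i-\bar Y)\,\hat S(Y^i).\tag{8}
$$

### C. Scaling of error with dimension and number of stages

**Proposition 2 (lower bound).** There is an absolute constant $C$ with the following property. Let $d\ge2$, $n\ge1$, $\delta\in(0,1]$ and $\bar n:=n\log(160n/\delta)$. Then

$$
1\le N\le\frac12\exp\Big(\frac{\delta^2d}{C\bar n^2}\Big)
\quad\Longrightarrow\quad
\mathrm{m.s.e.}^*(N)\ge\frac{\delta^2}{C}\,\varphi\Big(\frac{\delta^2d}{\bar n^3}\Big).
$$

The bound holds even if $c$ is known to be one of two explicit smooth costs, and each rollout reveals all derivatives of $c$ at $X_n$.

*Proof:* See App. III.

**Proposition 3 (upper bounds).** There is an absolute constant $C$ such that, for all $d,n\ge1$, the Langevin particle algorithm achieves the following uniformly over $\mathcal C_1$.

1. With at most $C(dn)^C$ rollouts, its m.s.e. is at most $C\varphi(d/n^3)$.
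2. For any $\varepsilon\in(0,1)$, with at most $C(dn/\varepsilon)^Ce^{16d/n^2}$ rollouts, its m.s.e. is at most $\varepsilon$.

*Proof:* See App. IV.

**Proposition 4 (single stage).** Let $n=1$ and $\kappa:=\frac12\log2-\frac14$. For every $\delta\in(0,1]$ and $s\in(0,\kappa)$, there is $\theta>0$ such that the following hold for all large $d$.

1. If $N\le e^{(\kappa-s)d}$, then $\mathrm{m.s.e.}^*(N)\ge\theta d$.
2. Annealed MPPI with at most $e^{(\kappa+s)d}$ rollouts has m.s.e. at most $e^{-\theta d}$, uniformly over $\mathcal C_1$.

*Proof:* See App. V.

**Remark 3.** The MPPI formula in [1], which replaces the normalizing sum by its expectation, has base $\sqrt{4/3}\approx1.155$. By Prop. 4, the best base for the sample size on $\mathcal C_\delta$ is $e^\kappa\approx1.101$, whatever the value of $\delta$. Below this rate, no algorithm improves on returning zero by more than a constant factor in the worst case.

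**Remark 4.** The construction also restricts samplers of $\rho_c$. Suppose every evaluation point, including the first, carries fresh $\mathcal N(0,\tau I)$ noise, with $\tau=1/\lceil d^\alpha\rceil$ and $0\le\alpha<\frac12$. Then no sampler achieves total variation error $\varepsilon$ on $\mathcal C_\delta$ with $\mathrm{poly}(d,1/\varepsilon)$ evaluations (App. III-C). Unlike [10], this does not depend on how the evaluations are used. It does not cover warm starts, which [10] does.

## IV. Illustration of the scaling laws

Fix $\delta$ and let $n=\lceil d^\alpha\rceil$. Table I follows from Props. 2 and 3. The *floor* is the minimax m.s.e. for any sufficiently large polynomial budget. In the first two rows, the last column is the budget necessary and sufficient to lower the floor by any fixed power of $d$.

| Stages | Floor | Rollouts for higher accuracy |
|---|---|---|
| $0\le\alpha\le\frac13$ | $d^{1-3\alpha+o(1)}$ | $\exp(d^{1-2\alpha+o(1)})$ |
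| $\frac13<\alpha<\frac12$ | $d^{2-6\alpha+o(1)}$ | $\exp(d^{1-2\alpha+o(1)})$ |
| $\alpha\ge\frac12$ | none | $\mathrm{poly}(d,1/\varepsilon)$ for m.s.e. $\varepsilon$ |

*Table I: Minimax scaling on $\mathcal C_\delta$.*

With a polynomial budget, bounded error requires about $d^{1/3}$ feedback stages. Arbitrary inverse polynomial error requires about $d^{1/2}$ stages.

## V. Conclusion and future work

For nearly quadratic costs observed through rollouts of (3), the dimension and the noise added after the last control decision determine how well the Gibbs mean can be approximated. The exponent is exact for one stage. For growing $n$, the gap between $n$ and $\bar n$ remains open, as does the exact exponent for each fixed $n\ge2$. We have not optimized constants or polynomial degrees. In particular, Prop. 2 is informative only when $d/\bar n^2$ is large.

## Appendix I: Standard facts

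Let $\mu\propto e^{-F}$ on $\mathbb R^d$, with $\alpha I\preceq\nabla^2F\preceq\beta I$ and $\alpha>0$. We use the following facts; see [17] for the functional inequalities.

* **(F1)** The Poincaré inequality states that $\operatorname{Var}_\mu g\le\alpha^{-1}\mu(|\nabla g|^2)$.
* **(F2)** Integration by parts gives $\mu(\nabla F)=0$, $\mu(x^\top\nabla F)=d$ and $\mu(|\nabla F|^2)=\mu(\operatorname{tr}\nabla^2F)\le\beta d$. The Cramér–Rao inequality and (F1) give $\beta^{-1}I\preceq\operatorname{Cov}\mu\preceq\alpha^{-1}I$.
* **(F3)** The Talagrand and logarithmic Sobolev inequalities give $W_2(\nu,\mu)^2\le\alpha^{-2}\nu(|\nabla\log\frac{d\nu}{d\mu}|^2)$.
* **(F4)** Stam's inequality states that the differential entropy of $\mu$ is at least $\frac d2\log\big(2\pi e\,d/\mu(|\nabla F|^2)\big)$.

If also $|\nabla F(0)|\le K\sqrt d$, then (F2) gives $d\ge\alpha\mu(|x|^2)-K\sqrt d\,\mu(|x|^2)^{1/2}$. Combining this with (F1) for $g=|x|^2$ gives

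$$
\mu(|x|^2)\le C_{\alpha,K}\,d,\qquad \mu(|x|^4)\le C_{\alpha,K}\,d^2.\tag{9}
$$

For $\alpha=K=1$, the first bound holds with constant $3$. In particular, $|u^{\rm opt}(c)|^2\le3d$ on $\mathcal C_1$.

## Appendix II: Proof of Prop. 1

The variance is known to control the lower tail of a convex function of a Gaussian vector [19]. We need the following two-sided estimate.

**Lemma 1.** If $R\in C^2$ and $0\preceq\nabla^2R\preceq\beta I$, then

$$
\frac{\operatorname{Var}R(V)}{2(1+\beta)}\le\log\mathbb E\,e^{-(R(V)-\mathbb ER(V))}\le\frac{\operatorname{Var}R(V)}2.
$$

*Proof:* The formula for the value of (2), with terminal cost $R$, reads [2], [18]

$$
-\log\mathbb Ee^{-R(W_1)}=\min_U\mathbb E\Big[R\Big(W_1+\int_0^1U_tdt\Big)+\frac12\int_0^1|U_t|^2dt\Big].
$$

The minimum is over adapted square-integrable $U$. For our $R$, the usual verification argument applies, because the optimal feedback $\nabla_x\log\mathbb Ee^{-R(x+W_{1-t})}$ is $\beta$-Lipschitz by (F2).

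Let $M_t=\mathbb E[\nabla R(W_1)\mid\mathcal F_t]$. The Clark–Ocone formula gives $\operatorname{Var}R(W_1)=\mathbb E\int_0^1|M_t|^2dt$. By the Hessian bounds,

$$
0\le R\Big(W_1+\int U\Big)-R(W_1)-\nabla R(W_1)^\top\!\int U\le\frac\beta2\int|U|^2.
$$

Since $U$ is adapted, $\mathbb E[\nabla R(W_1)^\top\int U]=\mathbb E\int M^\top U$. The objective minus $\mathbb ER(W_1)$ therefore lies between

$$
\mathbb E\int\Big(M^\top U+\frac12|U|^2\Big)\quad\text{and}\quad\mathbb E\int\Big(M^\top U+\frac{1+\beta}2|U|^2\Big).
$$

Minimizing each expression over $U$ proves the claim. ∎

**Hessians.** Let $\Sigma_y$ be the covariance of the density proportional to $\exp(-f(x)-|x-y|^2/(2\tau))$. Then $\nabla^2\Phi=I/\tau-\Sigma_y/\tau^2$.

Put $\bar f(z)=\mathbb Ef(z+\sqrt\tau V)$. The minimizer $z(y)$ solves $z+\tau\nabla\bar f(z)=y$. Hence $\nabla\Psi(y)=\nabla\bar f(z(y))$ and $\nabla^2\Psi=H(I+\tau H)^{-1}$, where $H=\nabla^2\bar f(z(y))$.

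Using (F2) for $\Sigma_y$, both Hessians have eigenvalues in $[\frac1{1+\tau},\frac2{1+2\tau}]\subset[\frac12,2]$. Also, $g=\nabla\Psi(0)$ solves $g=\nabla\bar f(-\tau g)$. Convexity of $\bar f$ then gives $|g|\le|\nabla\bar f(0)|\le3\sqrt d$.

**Proof of (5).** Fix $y$ and write $R=R_{z(y)}$. Then $0\preceq\nabla^2R\preceq2\tau I$ and $\gamma(\nabla R)=0$. Applying (F1) to $R$ and to each of its partial derivatives gives

$$
\operatorname{Var}_\gamma R\le\gamma(|\nabla R|^2)\le4\tau^2d.\tag{10}
$$

This bounds $S$. By (4), $\Delta(y)=\log\gamma(e^{-(R-\gamma(R))})$. Lemma 1 with $\beta=2\tau$ gives

$$
0\le S-\Delta\le\tau\operatorname{Var}_\gamma R\le4A.
$$

Next let $\nu\propto e^{-R}\gamma$. Its potential has Hessian at least $I$, so (F3) and (10) give $W_2(\gamma,\nu)\le2\tau\sqrt d$. By (4),

$$
|\nabla\Phi(y)-\nabla\Psi(y)|=\frac{|\nu(\nabla R)-\gamma(\nabla R)|}{\sqrt\tau}\le2\sqrt\tau\,W_2(\gamma,\nu)\le4\sqrt A.
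$$

In particular, $|\nabla\Phi(0)|\le7\sqrt d$.

**Proof of (6).** For $t\in[0,1]$, let $\mu_t\propto e^{-\Psi+t\Delta}=e^{-(1-t)\Psi-t\Phi}$. Each $\mu_t$ satisfies (F1) with $\alpha=\frac12$. The measure $\mu_1$ is $\rho_c*\mathcal N(0,\tau I)$, whose mean is $u^{\rm opt}$.

For a unit vector $\xi$, put $m(t)=\mu_t(\xi^\top y)$ and $\tilde\Delta=\Delta-\mu_t(\Delta)$. Then

$$
m'(t)=\operatorname{Cov}_{\mu_t}(\xi^\top y,\Delta),\qquad m''(t)=\operatorname{Cov}_{\mu_t}(\xi^\top y,\tilde\Delta^2).
$$

By (F1) and (5),

$$
\operatorname{Var}(\xi^\top y)\le2,\qquad \operatorname{Var}\Delta\le32A,\qquad \operatorname{Var}(\tilde\Delta^2)\le128A\operatorname{Var}\Delta\le(64A)^2.
$$

Thus $|m'|\le8\sqrt A$ and $|m''|\le64\sqrt2A$. Taylor's formula gives (6). ∎

## Appendix III: Proof of Prop. 2

### A. Hiding a perturbation

Write $x=(x_1,x')$ with $x'\in\mathbb R^{d-1}$, and put $\lambda:=2-\delta/2\in[\frac32,2]$.

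**Lemma 2.** Let $q:\mathbb R^{d-1}\to\mathbb R$ be smooth, with $\nabla q(0)=0$ and $(1-\frac{3\delta}4)I\preceq\nabla^2q\preceq(1-\frac\delta4)I$. Let $\rho_q$ be its Gibbs measure on $\mathbb R^{d-1}$. Suppose a smooth $\zeta:\mathbb R^{d-1}\to[0,1]$ satisfies:

1. $|\nabla\zeta|\le1/L$ and $\|\nabla^2\zeta\|\le1/L^2$, where $0<L\le\sqrt d$;
2. $\rho_q(\zeta=1)\ge\frac12$;
3. $\mathcal N(z,\tau I_{d-1})(\operatorname{supp}\zeta)\le p$ for every $z$.

If $Np\le\frac12$, then $\mathrm{m.s.e.}^*(N)\ge\delta^2\varphi(L^2)/(2(48e)^2)$.

*Proof:* Put $b=\delta L^2/12$ and $\ell=\max\{1,L\}$. Define

$$
c_\pm(x):=\tfrac12\big(1-\tfrac\delta2\big)x_1^2+q(x')\mp b\,\zeta(x')\tanh(x_1/\ell).\tag{11}
$$

The Hessian of the last term has norm at most $b(L^{-2}+(L\ell)^{-1}+\ell^{-2})\le\delta/4$. Also $|\nabla c_\pm(0)|\le b/\ell\le\sqrt d$. Hence $c_\pm\in\mathcal C_\delta$.

*The two controls are separated.* Under $\rho_{c_+}$, the conditional density of $x_1$ given $x'$ is proportional to $\exp(-\lambda x_1^2/2+b\zeta\tanh(x_1/\ell))$. Its normalizer is

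$$
\int e^{-\lambda x_1^2/2}\cosh\big(b\zeta\tanh(x_1/\ell)\big)\,dx_1,
$$

which is largest at $\zeta=1$. The law of $x'$ is $\rho_q$ reweighted by this normalizer, so $\rho_{c_+}(\zeta=1)\ge\frac12$.

Integration by parts gives

$$
\begin{aligned}
\lambda\,\mathbb E[x_1\mid x']&=\frac{b\zeta}\ell\,\mathbb E[\operatorname{sech}^2(x_1/\ell)\mid x'],\\
\lambda\,\mathbb E[x_1^2\mid x']&=1+b\zeta\,\mathbb E[(x_1/\ell)\operatorname{sech}^2(x_1/\ell)\mid x']\le1+b\le\lambda\ell^2.
\end{aligned}
$$

Since $\operatorname{sech}^2t\ge e^{-t^2}$, Jensen's inequality yields $\mathbb E[x_1\mid x']\ge b\zeta/(2e\ell)$. The first coordinate $\sigma$ of $u^{\rm opt}(c_+)$ therefore satisfies

$$
\sigma\ge\frac b{4e\ell}=\frac{\delta\min\{L,L^2\}}{48e}.\tag{12}
$$

By reflection, the first coordinate of $u^{\rm opt}(c_-)$ is $-\sigma$.

*The two costs are rarely distinguished.* Run any algorithm on $c_+$ and on $c_-$ with the same seed and noise. Conditionally on everything before the last noise of a rollout, $X_n$ has law $\mathcal N(z,\tau I)$ for some $z$. So with probability at least $1-Np\ge\frac12$, no terminal state of the first run has $x'\in\operatorname{supp}\zeta$.

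Outside that closed set, the two costs and all their derivatives agree. On this event, by induction over the rollouts, the two runs coincide and return the same $\hat u$. Since $(\hat u_1-\sigma)^2+(\hat u_1+\sigma)^2\ge2\sigma^2$, one of the two mean square errors is at least $\sigma^2/2$. ∎

### B. A set that rollouts miss

Set $\omega^2=4\bar n$ and $a=\delta/(4\omega^2)$. Then $\omega^2\ge20$ and $a\le1/80$. With $t=\log(160n/\delta)$,

$$
e^{-\tau\omega^2/2}=e^{-2t}\le e^{-t}/t=a/10.\tag{13}
$$

Take a cosine potential as in [10], and the associated average:

$$
q(x')=\sum_{j=2}^d\Big[\tfrac12\big(1-\tfrac\delta2\big)x_j^2-a\cos\omega x_j\Big],\qquad T(x')=\frac1{d-1}\sum_{j=2}^d\cos\omega x_j.
$$

Because $a\omega^2=\delta/4$, this $q$ satisfies the assumptions of Lemma 2.

Under $\mathcal N(z,\tau I)$, the coordinates are independent, and $\mathbb E\cos\omega x_j=e^{-\tau\omega^2/2}\cos\omega z_j$. By (13), $\mathbb ET\le0.1a$ for every $z$.

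Under $\rho_q$, the coordinates are also independent. Let $m(s)$ be the mean of $\cos\omega x$ under the density proportional to $\exp(-\lambda x^2/2+s\cos\omega x)$. Then $m(0)>0$. For $0\le s\le a$, this density is at least $e^{-2a}$ times the density at $s=0$. Hence

$$
m'(s)=\operatorname{Var}_s(\cos\omega x)\ge e^{-2a}\cdot\tfrac12\big(1-e^{-\omega^2/\lambda}\big)^2\ge0.4.
$$

It follows that $\rho_q(T)=m(a)\ge0.4a$.

With $p:=\exp(-(d-1)a^2/200)$, Hoeffding's inequality now gives

$$
\sup_z\mathcal N(z,\tau I)(T\ge0.2a)\le p,\qquad \rho_q(T<0.3a)\le p.
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.2]$ and $1$ on $[0.3,\infty)$. Put $\zeta=\chi(T/a)$. Choose an absolute constant $K\ge1$ with $|\chi'|\le K$ and $|\chi'|+|\chi''|\le K^2$. Both $|\nabla T|^2$ and $\|\nabla^2T\|$ are at most $\omega^2/(d-1)$, and $a\le1$. So conditions 1 and 3 of Lemma 2 hold with

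$$
L^2=\frac{a^2(d-1)}{K^2\omega^2}=\frac{\delta^2(d-1)}{1024K^2\bar n^3},\qquad p=\exp\Big(-\frac{\delta^2(d-1)}{51200\,\bar n^2}\Big).
$$

If $1\le N\le1/(2p)$, then $p\le\frac12$, which gives condition 2. Lemma 2 and $d-1\ge d/2$ prove Prop. 2. ∎

### C. Details of Rmk. 4

Take $d$ large enough that $p\le\frac12$. Under $\rho_{c_\pm}$, the coordinate $x_1$ has mean $\pm\sigma$ and variance at most $1$. The Cauchy–Schwarz inequality gives

$$
(2\sigma)^2\le2\,\mathrm{TV}(\rho_{c_+},\rho_{c_-})\cdot2(1+\sigma^2).
$$

By the coupling in Lemma 2, the two output laws of a sampler differ by at most $Np$ in total variation. One of its two errors is therefore at least $\frac12\big(\sigma^2/(1+\sigma^2)-Np\big)$. For $n=\lceil d^\alpha\rceil$ with $\alpha<\frac12$, (12) makes $\sigma$ at least inverse polynomial in $d$, while $p=\exp(-d^{1-2\alpha-o(1)})$. ∎

## Appendix IV: Proof of Prop. 3

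In this appendix, "polynomial" means bounded by a fixed polynomial, with absolute coefficients, in the indicated parameters.

**Lemma 3.** Let $|y|\le r$, $r\ge1$ and $\eta\in(0,1)$. Both $\nabla\Psi(y)$ and $S(y)$ can be estimated with $L^2$ error at most $\eta$ from $\mathrm{poly}(d,n,r,1/\eta)$ rollouts. The same holds for $\nabla\Phi(y)$ with $e^{16d\tau^2}$ times as many rollouts.

*Proof:* By Prop. 1, both gradients have norm at most $7\sqrt d+2r$, and $S\in[0,2d]$. We project each estimate onto its known range. It then suffices, for any $\eta'\in(0,\frac12)$, to obtain error $\eta'\,\mathrm{poly}(d,r)$ with probability $1-C\eta'$, at a cost polynomial also in $1/\eta'$.

*Locating $z(y)$.* Starting from $z_0=y$, iterate

$$
z_{j+1}=z_j-\tfrac12(z_j-y+\tau\hat g_j),
$$

where $\hat g_j$ averages $\nabla f(z_j+\sqrt\tau V)$ over $M'$ rollouts. By (F1), the noise in $\hat g_j$ has mean square at most $4\tau d/M'$. The noiseless map fixes $z(y)$, and its Jacobian $\frac12(I-\tau\nabla^2\bar f)$ has norm at most $\frac12$. Hence

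$$
\|z_j-z(y)\|_{L^2}\le2^{-j}(7\sqrt d+2r)+2\sqrt{d/M'}.
$$

Polynomially many rollouts thus give $\hat z$ with $3|\hat z-z(y)|\le\tau\eta'$, with probability at least $1-\eta'$. Condition on such a $\hat z$, and use fresh rollouts from now on. The vector $(y-\hat z)/\tau$ is within $\eta'$ of $\nabla\Psi(y)$.

*Estimating $S$.* Write $\hat R=R_{\hat z}$ and $R=R_{z(y)}$. Everywhere,

$$
|\nabla\hat R-\nabla R|\le(2\sqrt\tau+\tau^{-1/2})|\hat z-z(y)|\le\eta'.
$$

By (F1), as in (10),

$$
|\mathrm{sd}\,\hat R-\mathrm{sd}\,R|\le\eta',\qquad \operatorname{Var}\hat R\le|\gamma(\nabla\hat R)|^2+4\tau^2d\le1+4\tau^2d.
$$

Also $|\nabla\hat R(v)|\le1+2|v|+2\sqrt d$, so the fourth central moment of $\hat R(V)$ is polynomial in $d$. By Chebyshev's inequality, half the sample variance of $\hat R$ estimates $S(y)$ as required.

*Estimating $\nabla\Phi$.* Replace both expectations in the ratio (4), with $z=\hat z$, by sample averages. The ratio is unchanged if we use the weights $w=e^{-(\hat R-\gamma(\hat R))}$. Jensen's inequality and Lemma 1, applied to $4\hat R$, give

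$$
\mathbb Ew\ge1,\qquad \mathbb Ew^4\le e^{8\operatorname{Var}\hat R}\le e^{8+32d\tau^2}.
$$

By Cauchy–Schwarz, the second moments of $w$ and of $w\nabla f(\hat z+\sqrt\tau V)$ are at most $e^{16d\tau^2}\mathrm{poly}(d,r)$. With the stated budget, Chebyshev's inequality puts both averages within $\eta'$ of their means, with probability at least $1-\eta'$. The error in the ratio is then at most $2\eta'(1+|\nabla\Phi(y)|)$. ∎

**Lemma 4.** Let $F\in\{\Psi,\Phi\}$ and $\varepsilon'\in(0,1]$. There are choices of $r$, $1/h$, $1/\eta$ and the number of steps, all polynomial in $d/\varepsilon'$, with the following property. If the gradient estimates have $L^2$ error at most $\eta$, then the law of the final iterate of (7) is within $\varepsilon'$, in $W_2$, of the law proportional to $e^{-F}$.

*Proof:* We use synchronous coupling, as in [13]. Let $Z_t$ be the stationary solution of $dZ_t=-\nabla F(Z_t)dt+\sqrt2\,dW_t$, and take $\sqrt h\,G_k=W_{(k+1)h}-W_{kh}$. Put $E_k=\|Y_k-Z_{kh}\|_{L^2}$ and let $h\le\frac12$.

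The map $y\mapsto y-h\nabla F(y)$ contracts by the factor $1-h/2$. By (F2), $\|Z_t-Z_0\|_{L^2}\le C\sqrt{hd}$ for $t\le h$. The projection is nonexpansive, and $|\Pi_rz-z|\le|z|^2/r$. Together with (9), these facts give

$$
E_{k+1}\le(1-h/2)E_k+h\eta+Ch^{3/2}\sqrt d+Cd/r,\qquad E_0\le C\sqrt d.
$$

Therefore

$$
E_k\le C\sqrt d\,e^{-kh/2}+2\eta+C\sqrt{hd}+Cd/(rh).
$$

Choose $h$ and $\eta$, and then $r$ and $k$, to make each term at most $\varepsilon'/4$. ∎

Let $Y$ be one final particle, coupled with $Z\propto e^{-F}$ so that $\|Y-Z\|_{L^2}\le\varepsilon'$. By (9), $\mathbb E|Y|^2\le Cd$.

**Part 2.** Take $F=\Phi$, so that $\mathbb EZ=u^{\rm opt}$. The m.s.e. of $\bar Y$ is at most $\varepsilon'^2+Cd/M$. Choose $\varepsilon'^2=\varepsilon/2$ and $M\ge2Cd/\varepsilon$. Lemmas 3 and 4 give the stated budget.

**Part 1 when $A\ge1$.** Take $F=\Psi$, $\varepsilon'=1$ and $M=d$. By (6), the m.s.e. of $\bar Y$ is at most $(8\sqrt A+1)^2+C\le CA$.

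**Part 1 when $A<1$.** Take $F=\Psi$ and $\varepsilon'=A$, noting that $1/A\le n^3$. For a unit vector $\xi$,

$$
\begin{aligned}
&\operatorname{Cov}(\xi^\top Y,S(Y))-\operatorname{Cov}(\xi^\top Z,\Delta(Z))\\
&\quad=\operatorname{Cov}\big(\xi^\top Y,(S-\Delta)(Y)\big)+\operatorname{Cov}\big(\xi^\top(Y-Z),\Delta(Y)\big)+\operatorname{Cov}\big(\xi^\top Z,\Delta(Y)-\Delta(Z)\big).
\end{aligned}
$$

Here $\Delta$ is $4$-Lipschitz. By (F1) and the coupling, $\mathrm{sd}(\xi^\top Z)\le\sqrt2$, $\mathrm{sd}(\xi^\top Y)\le3$ and $\mathrm{sd}\,\Delta(Y)\le10$. By (5), the three terms are at most $12A$, $10A$ and $6A$ in absolute value. With (6), this gives

$$
|u^{\rm opt}-\mathbb EY-\operatorname{Cov}(Y,S(Y))|\le75A.
$$

Recall that $|Y|\le r$ and $0\le S\le2d$. If each $\hat S$ has $L^2$ error at most $\eta''$, then (8) estimates $\mathbb EY+\operatorname{Cov}(Y,S(Y))$ with $L^2$ error at most $Crd/\sqrt M+2r\eta''$. Polynomial choices of $M$ and $1/\eta''$ make this at most $A$. The m.s.e. is then at most $(76A)^2$.

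In both cases, Lemmas 3 and 4 bound the number of rollouts by a polynomial in $d$ and $n$. ∎

## Appendix V: Proof of Prop. 4

### A. Lower bound

Let $\mathcal I(r)=\frac12(r-1-\log r)$, so that $\mathcal I(\frac12)=\kappa$. Choose $r\in(\frac12,1)$ with $\mathcal I(r)>\kappa-s/2$. Decreasing $\delta$ only shrinks the class, so we may assume that $1/\lambda<r$, where $\lambda=2-\delta/2$. Fix $r_1\in(1/\lambda,r)$.

Apply Lemma 2 with

$$
q(x')=\tfrac12\big(1-\tfrac\delta2\big)|x'|^2,\qquad \zeta(x')=\chi\big(|x'|^2/(d-1)\big),
$$

where $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,r_1]$ and equals $0$ on $[r,\infty)$.

Condition 1 holds with $L=\sqrt{d-1}/K$, where $K\ge1$ depends only on $\chi$. Condition 2 holds for large $d$ by the law of large numbers, since $\rho_q=\mathcal N(0,I/\lambda)$.

For condition 3, note that in dimension $d-1$ we have $\mathbb Ee^{-t|z+V|^2}\le(1+2t)^{-(d-1)/2}$ for every $z$ and $t\ge0$. Markov's inequality with $1+2t=1/r$ gives $p=e^{-(d-1)\mathcal I(r)}$. Hence $Np\le\frac12$ for large $d$, and Lemma 2 proves part 1. ∎

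### B. Upper bound

**Lemma 5.** Let $\mu\propto e^{-F}$ have mean $u$, with $I\preceq\nabla^2F\preceq2I$. Then, for every $z$,

$$
\mathsf D(\mu\mid\mathcal N(z,I))\le\kappa d+\tfrac12|z-u|^2.
$$

*Proof:* Put $g=\mu(|\nabla F|^2)/d$ and $v=\operatorname{tr}(\operatorname{Cov}\mu)/d$. By (F2), $g\le2$.

For any $x,y$, we have $\nabla F(x)-\nabla F(y)=H(x-y)$, where $H$ is symmetric and $I\preceq H\preceq2I$. Such a matrix satisfies $H^2+2I\preceq3H$, so

$$
|\nabla F(x)-\nabla F(y)|^2+2|x-y|^2\le3(x-y)^\top(\nabla F(x)-\nabla F(y)).
$$

Averaging over independent $x,y\sim\mu$ and using (F2) gives $g+2v\le3$. By (F4),

$$
\mathsf D(\mu\mid\mathcal N(z,I))-\tfrac12|z-u|^2\le\tfrac d2(\log g-1+v)\le\tfrac d2\big(\log g+\tfrac12-\tfrac g2\big).
$$

The last expression increases on $(0,2]$ and equals $\kappa d$ at $g=2$. ∎

**The annealing path.** For $t\in[0,1]$, write $\rho_t=\rho_{tc}$, and let $u_t$ be its mean. Then $u_0=0$ and $\rho_t(|x|^2)\le3d$. By (F1),

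$$
|\dot u_t|=|\operatorname{Cov}_{\rho_t}(x,c)|\le\rho_t(|\nabla c|^2)^{1/2}\le3\sqrt d.
$$

Consecutive targets $u_{j/J}$ are therefore within distance $1$ of each other.

**One MPPI step.** Suppose $|z|\le\sqrt{3d}$ and $|z-u_t|\le2$. The log density of $\rho_t$ with respect to $\mathcal N(z,I)$ is

$$
\Lambda(x)=-tc(x)-z^\top x+\text{const}.
$$

The weights in Sec. III-A are proportional to $e^{\Lambda}$. By Lemma 5, $\rho_t(\Lambda)\le\kappa d+2$.

For $\beta\in[0,1]$, the measure proportional to $e^{\beta\Lambda}\rho_t$ has potential $\frac12|x|^2+(1+\beta)tc(x)+\beta z^\top x$. Its Hessian lies between $I$ and $3I$, and its gradient at $0$ has norm at most $4\sqrt d$. By (F1) and (9), the variance of $\Lambda$ under this measure is at most $Cd$. Integrating twice in $\beta$ gives

$$
\log\rho_t(e^{\beta\Lambda})\le\beta(\kappa d+2)+C\beta^2d.
$$

Taking $\beta$ small, we obtain $\rho_t\big(\Lambda>(\kappa+s/4)d\big)\le e^{-\theta_1d}$ for large $d$, with $\theta_1=\theta_1(s)>0$.

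Let $M=\lceil e^{(\kappa+s/2)d}\rceil$, and let $g$ be either the constant $1$ or the identity map. Following [9], truncate at $\Lambda=(\kappa+s/4)d$. Bound the truncated average by its variance, and the two remainders by Cauchy–Schwarz. This gives

$$
\mathbb E\Big|\frac1M\sum_{i=1}^Me^{\Lambda(X^i)}g(X^i)-\rho_t(g)\Big|\le\rho_t(|g|^2)^{1/2}\big(e^{-sd/8}+2e^{-\theta_1d/2}\big).
$$

Apply Markov's inequality to the numerator and the denominator of the MPPI estimate. For some $\theta_2=\theta_2(s)>0$ and all large $d$, their ratio is within $e^{-\theta_2d}$ of $u_t$, with probability at least $1-e^{-\theta_2d}$. The projection does not increase this error.

**All steps.** The condition $|z-u_t|\le2$ holds at the first step, and success at one step ensures it at the next. All steps therefore succeed with probability at least $1-Je^{-\theta_2d}$. The squared error never exceeds $12d$, so

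$$
\mathbb E|z_J-u^{\rm opt}(c)|^2\le e^{-2\theta_2d}+12dJe^{-\theta_2d}.
$$

For large $d$, this is at most $e^{-\theta_2d/2}$, and the number of rollouts $JM$ is at most $e^{(\kappa+s)d}$. This proves part 2. ∎
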